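# The Cost of Slow Mixing in Combinatorial Network Optimization with Restless Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller repeatedly selects a network structure of at most $H$ edges out of $N$, while the edge weights evolve as independent Markov chains with unknown dynamics. Gai, Krishnamachari and Liu bounded its regret against the best fixed structure by a multiple of $\ln n$, where $n$ is the horizon. Their coefficient is proportional to the relaxation time $1/\epsilon$ and can be exponential in $H$. We determine how far such a bound can be improved.

For stationary chains with reward gap $\Delta$, the optimal worst-case regret beyond a polynomial horizon has order $(N/\Delta)\ln n+NH/\Delta+H\sqrt{N/(\epsilon\Delta)}$. The first term is tight up to constants, and the others up to logarithmic factors that do not depend on $n$. The lower bound hides the gap in rare bursts on the edges of an unknown codeword. The matching policy uses the fact that any correlation which delays learning further can be exploited to outperform every fixed structure.

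## I. Introduction

Routing, scheduling and channel assignment all require choosing a feasible set of links with good total quality. Link qualities are often unknown, and they have memory: a link that is congested now is likely to stay congested for a while. Memory slows estimation, because nearby measurements repeat one another. We ask how much reward a learner must lose as a result.

Gai, Krishnamachari and Liu [1] modeled the links as independent restless Markov chains and proposed the CLRMR policy. Its regret against the best fixed structure is logarithmic in time. The coefficient of $\ln n$ in their bound contains the factors $NH^3/(\epsilon\Delta^2)$ and $1/\Pi_{\min}$. Here $\epsilon$ is the smallest eigenvalue gap, $\Delta$ is the smallest reward gap, and $\Pi_{\min}$ is the smallest stationary probability of a joint state of a structure. The last factor is at least $2^H$ if some structure has $H$ edges with two or more states each.

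We show that the best possible bound in these parameters is, up to logarithmic factors independent of $n$,

$$
\frac N\Delta\ln n+\frac{NH}{\Delta}+H\sqrt{\frac{N}{\epsilon\Delta}}. \tag{1}
$$

Our main contribution is the last term, for which we prove both the lower and the upper bound. To our knowledge it is new even for $H=1$.

This rate cannot be reached by the method of [1], which first bounds the gap-weighted number of suboptimal plays. We prove that this quantity is at least of order $H^2/(\epsilon\Delta\ln N)$ in the worst case, for every policy. Our policy avoids that cost because it does not always try to identify the best structure. It either discards poor structures quickly, or finds a switching rule that earns at least as much as the best one.

Section II reviews earlier work and Section III gives the model. Section IV describes the policy. Section V proves the lower and upper bounds. Section VI treats two network examples, and Section VII concludes.

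## II. Related Work

We group earlier results by the type of reward process.

### A. I.i.d. and adversarial rewards

Logarithmic lower bounds go back to Lai and Robbins [2]. For combinatorial problems with i.i.d. rewards, Kveton et al. [3] proved regret $O((NH/\Delta)\ln n)$. Combes et al. [4] and Degenne and Perchet [5] reduced the dependence on $H$ for independent edges. Zimmert, Luo and Wei [6] gave an algorithm with regret $O(\sqrt{NHn})$ on arbitrary reward sequences, which we use as a subroutine.

The closest precedent for our lower bound is Ito's bound of order $\sqrt{\Gamma N/\Delta}$ for bandits with corruption budget $\Gamma$ [8]. His adversary shrinks the gap during an initial period. We borrow this idea, realize it with stationary chains, and use a code to lengthen the period by a factor of nearly $H$.

The upper bounds for corrupted bandits [7] assume that the regret is at least the gap-weighted number of suboptimal plays minus $\Gamma$. The Markov model gives no such guarantee with $\Gamma=o(n)$, since switching can gain a linear amount.

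### B. Rested Markovian rewards

Anantharam, Varaiya and Walrand [9] studied chains that move only when played. Gai, Krishnamachari and Liu [10] treated matchings in that model. Hira et al. [11] recently considered a generalization in which fixed arms remain asymptotically optimal. In these models, switching cannot improve on the long-run reward of the best arm.

### C. Restless Markovian rewards

Logarithmic regret against the best fixed arm was obtained by Tekin and Liu [12], Liu, Liu and Zhao [13], and Gafni and Cohen [14]. Grünewälder and Khaleghi [15] obtained it for $\varphi$-mixing rewards. Zadorozhnyi, Blanchard and Carpentier [16] showed that dependence can enter the pseudo-regret additively, and Abélès et al. [17] gave gap-dependent bounds for linear bandits with mixing noise. These analyses control the suboptimal plays, so in our model they are subject to Theorem 1(b) below.

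It is known that switching can outperform the best fixed arm [15], [18]. We use this effect to pay for slow estimation.

Our proofs also use phased elimination [19], a design argument of Kiefer–Wolfowitz type [20], a Markov Bernstein inequality in the manner of Lezaud [21], and the averaging argument of Auer et al. [22]. We prove the versions we need.

## III. Problem Formulation

There are $N$ edges and a known set $\mathcal F\subseteq\{0,1\}^N$ of at least two *arms*. We identify an arm with its set of edges, which has size at most $H\le N$. For a vector $x$ and an edge set $A$, write $x(A)=\sum_{i\in A}x_i$.

Edge $i$ carries an irreducible aperiodic Markov chain $X^i(t)$ with at most $S$ states, transition matrix $P^i$ and stationary law $\pi^i$. The chains are unknown and independent. They start in stationarity and move in every slot. The reward $Y_i(t)\in[0,1]$ is a function of $X^i(t)$ and has mean $\mu_i$. In slot $t$, a possibly randomized policy picks $a(t)\in\mathcal F$, observes the states and rewards of its edges, and earns $\langle a(t),Y(t)\rangle$.

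As in [1], mixing is measured by the multiplicative symmetrization $(P^i)'P^i$, where $(P^i)'$ is the adjoint in $L^2(\pi^i)$. We assume that its eigenvalue gap is at least $\epsilon\in(0,1]$. With $\tau=\lceil2/\epsilon\rceil$, every mean-zero $f$ then satisfies

$$
\|(P^i)^bf\|\le e^{-b/\tau}\|f\|\qquad\text{in }L^2(\pi^i). \tag{2}
$$

We assume a unique optimal arm $a^*$, with mean $\gamma^*=\mu(a^*)$. Every other arm has gap $\Delta_a=\gamma^*-\mu(a)\ge\Delta$, where $\Delta\in(0,1]$. The *regret* and the *pseudo-regret* are

$$
\mathfrak R(n)=n\gamma^*-\mathbb E\sum_{t=1}^n\langle a(t),Y(t)\rangle,
\qquad
\bar{\mathfrak R}(n)=\mathbb E\sum_{t=1}^n\Delta_{a(t)}.
$$

Theorem 2 of [1] bounds the first. Theorem 1 of [1] bounds the second, up to the last incomplete block.

Let $\mathfrak R^*(n)$ be the maximum over $\mathcal F$, of the infimum over policies, of the supremum of $\mathfrak R(n)$ over chains satisfying these assumptions. The letters $c$ and $C$, and all constants in $O(\cdot)$, are positive and absolute.

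## IV. Policy Design

Two obstacles stand in the way of (1).

1. Informative samples are about $\tau$ slots apart. Playing a guessed arm between them incurs a cost linear in $\tau$.
2. Comparing arms to accuracy $\delta$ can take about $\tau H^2/\delta^2$ slots. Even at a square-root cost for waiting, (1) allows only about $\tau H/\delta$ slots.

For the first obstacle, we fill the waiting time with the algorithm of [6, Theorem 1, $\gamma=1$], which we call ADV. It uses the feedback of our model and does not need the horizon. For every fixed sequence $y(t)\in[0,1]^N$, every $a\in\mathcal F$ and every $T$, it satisfies

$$
\mathbb E\sum_{t=1}^T\langle a-a(t),y(t)\rangle\le C\sqrt{NHT}. \tag{3}
$$

For the second obstacle, we test whether the fluctuations that slow learning can be exploited. A family $\mathcal A$ of arms *shatters* an edge set $D$ if, for every $I\subseteq D$, some $a_I\in\mathcal A$ has $a_I\cap D=I$.

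**Switching rule.** Given a shattered set $D$ and an even number $w$, play each window of $w$ consecutive slots as follows. Pair its slots by a uniformly random perfect matching. For each pair $s<t$:

- In slot $s$, play $a_D$.
- Form $I\subseteq D$ by including each $i\in D$ independently with probability $Y_i(s)$.
- In slot $t$, play $a_I$.

A *rule* is either a switching rule or the repeated play of one arm, in which case its windows have length one.

Our policy, Learn or Switch (LOS), is Algorithm 1. It works in epochs, each divided into phases. It uses $\epsilon$ and $S$, as does Theorem 2 of [1], but it does not use $n$ or $\Delta$. Table I lists its parameters.

**Table I. Notation for Algorithm 1**

| Symbol | Meaning |
|---|---|
| $Q$, $J$ | $\lceil N/H\rceil$ and $\lceil\log_2(5H)\rceil$ |
| $m=m_r$ | size of epoch $r$: $m_1$ is the least power of two at least $(2^{10}NS\tau)^2$, and $m_{r+1}=m_r^2$ |
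| $q$, $L=L_r$ | $\log_2m$ and $16q$ |
| $\delta$, $w$ | $H2^{-\ell}$ and $2^{\ell+1}=2H/\delta$, in phase $\ell$ |
| $B$ | $2^{20+\ell}JL$ |
| $k$ | $\lceil2^{10}N(L+\ln\lvert\mathcal F\rvert)/\delta^2\rceil$ |
| $\mathcal A$ | the current set of active arms |

Each phase follows one of two schedules, chosen deterministically when the phase begins. Lemma 2 shows that both exist.

A *type I schedule* has $B$ rounds, each listing $Q$ arms of $\mathcal A$. Let $k_i$ count the rounds in which edge $i$ occurs. Put $u_i=\min\{1,L/k_i\}$, with $u_i=1$ if $k_i=0$. We require

$$
u(a)\le\frac{16HL}{B}=\frac{\delta}{2^{16}J}\qquad(a\in\mathcal A). \tag{4}
$$

A *type II schedule* is a list of at most $k+N+1$ arms of $\mathcal A$. With $k_i$ counting the entries that contain $i$, we require

$$
\sum_{i\in a}\frac1{k_i}\le\frac Nk\qquad(a\in\mathcal A). \tag{5}
$$

**Algorithm 1: Learn or Switch.** For epochs $r=1,2,\dots$:

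1. Set $\mathcal A=\mathcal F$. If the preceding epoch produced a rule, this epoch inherits it and has type II. Otherwise it has type I.
2. For phases $\ell=0,\dots,q-1$:
   - **Probe, type I.** In each round, play each listed arm for a window of $w$ slots, and then run ADV for $\tau$ slots. After the last round, run ADV for $2\tau L$ more slots. The phase uses one fresh copy of ADV on $\mathcal F$, which sees only its own slots.
   - **Probe, type II.** Play each listed arm for one slot. After each such slot, follow the inherited rule for $m$ slots.
   - **Estimate.** In type I, edge $i$ gets one sample from each round containing it: its average reward in the first window of that round in which it is played. In type II, its samples are its rewards in the probing slots. Let $\hat\mu_i$ and $\hat v_i$ be the mean and variance of the empirical distribution of these $k_i$ samples, or zero if $k_i=0$.
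   - **Test, type I only.** If $\mathcal A$ shatters a set $D$ with $\hat v(D)\ge4\delta$, produce the switching rule for the first such $D$ and go to step 3.
   - **Eliminate.** Keep the arms with $\hat\mu(a)\ge\max_{b\in\mathcal A}\hat\mu(b)-\delta/4$. If only one remains, produce the rule that plays it and go to step 3.
3. If a rule was produced, follow it for $m$ slots.

The purpose of LOS is to show that the lower bound is tight. We do not claim polynomial running time for general $\mathcal F$.

## V. Analysis of Regret

### A. Lower bounds

Theorem 1 applies even to policies that know $n$, $\epsilon$ and $\Delta$.

**Theorem 1.** *Let $N\ge2H$, $S\ge3$ and $\Delta\le1/32$. Put*

$$
K=\lfloor N/H\rfloor,\qquad d=\left\lceil\frac{H}{32\log_2(64K)}\right\rceil .
$$

*There is an arm set, depending only on $N$ and $H$, on which the following hold for every policy.*

*(a) For each $n\ge K$, some instance with reversible chains has*

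$$
\mathfrak R(n)\ge c\min\left\{\sqrt{NHn},\ \frac{Nd}{\Delta}+\sqrt{\frac{NHd}{\epsilon\Delta}}\right\}.
$$

*(b) For each $n\ge d^2/(\epsilon\Delta^2)$, some instance with two-state chains has*

$$
\bar{\mathfrak R}(n)\ge c\,\frac{Hd}{\epsilon\Delta}.
$$

The proof uses $H$ groups of $K$ edges, and leaves any remaining edges unused. A word in $[K]^H$ selects one edge from each group. Fix two chains, called *marked* and *plain*. In instance $\theta\in[K]^H$, edge $\theta_h$ of group $h$ carries the marked chain and all other edges carry the plain one. The next lemma transfers hardness from one group to any large set of words.

**Lemma 1.** *Suppose that in a single group with a uniformly random marked edge, every policy plays that edge in at most $3T/4$ of the first $T$ slots in expectation. Let $\mathcal C\subseteq[K]^H$ have $|\mathcal C|\ge2^{-H/16}K^H$. Then for every policy that plays words, some $\theta\in\mathcal C$ satisfies*

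$$
\sum_{t=1}^T\sum_{h=1}^H\mathbb P_\theta\big(a_h(t)\ne\theta_h\big)\ge HT/8 .
$$

*Proof.* Let $F_h$ be the fraction of the first $T$ slots in which the marked edge of group $h$ is played. For a single-group history $y$ of length $t$, let $V_t(y)$ be the largest conditional expectation of $2^{F_h}$ over all continuations. Since $2^x\le1+x$ on $[0,1]$, we have $V_0\le7/4$.

Draw $\theta$ uniformly from $[K]^H$. The likelihood of the joint history factorizes over groups, apart from action probabilities that depend only on the history. Hence, given the joint history, the groups are independent, and each has the conditional law determined by its own history $y_h(t)$.

It follows that $\prod_hV_t(y_h(t))$ is a supermartingale. Its value at time $T$ is the conditional expectation of $2^{\sum_hF_h}$. Therefore $\mathbb E\,2^{\sum_hF_h}\le(7/4)^H$.

Conditioning on $\theta\in\mathcal C$ multiplies this expectation by at most $2^{H/16}$. By Jensen's inequality,

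$$
\mathbb E\Big[\sum_hF_h\ \Big|\ \theta\in\mathcal C\Big]\le H\Big(\frac1{16}+\log_2\frac74\Big)<\frac{7H}{8}. \qquad\blacksquare
$$

*Proof of Theorem 1.* A Hamming ball of radius $d-1$ in $[K]^H$ has size at most

$$
\sum_{j<d}\binom HjK^j\le(64K)^{d-1}(65/64)^H\le2^{H/16}.
$$

The greedy Gilbert–Varshamov construction therefore gives a code $\mathcal C$ of minimum distance at least $d$ and size at least $2^{-H/16}K^H$. Take $\mathcal F=\mathcal C$ and $\theta\in\mathcal C$. If the marked mean exceeds the plain mean by at least $\Delta/d$, then $a^*=\theta$ and all gaps are at least $\Delta$.

We will use the Bernoulli divergence bound

$$
\mathrm{kl}(\tfrac12,\tfrac12+\eta)=-\tfrac12\ln(1-4\eta^2)\le4\eta^2\qquad(0\le\eta\le\tfrac14). \tag{6}
$$

*Part (a).* Set

$$
T_1=\frac{Kd^2}{144\Delta^2},\qquad T_2=\frac{d}{32\epsilon\Delta},\qquad
T=\min\{n,\lfloor\max(T_1,T_2)\rfloor\},\qquad \eta=\frac1{12}\sqrt{\frac KT}.
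$$

Then $T\ge K$, so $\eta\le1/12$. Let $p=0$ if $T\le T_1$, and $p=2\Delta/d$ otherwise.

Plain edges are i.i.d. fair bits. A marked edge has a mode, either *normal* or *burst*. The mode is drawn initially, and is redrawn with probability $\epsilon$ in each later slot. Each draw gives burst with probability $p$. In normal mode, the state and reward are a fresh $\mathrm{Bernoulli}(1/2+\eta)$ bit. In burst mode, the state is $\star$ and the reward is 1. If $p=0$, the state $\star$ is omitted.

The transition operator is $(1-\epsilon)E_1+\epsilon E_0$, where $E_1$ is conditional expectation given the mode and $E_0$ is expectation. These are nested orthogonal projections. So the chain is reversible, and its symmetrization has gap at least $1-(1-\epsilon)^2\ge\epsilon$. Its mean exceeds $1/2$ by $p/2+(1-p)\eta$, which is at least $\Delta/d$ for either choice of $p$.

We now check the hypothesis of Lemma 1. First ignore bursts. Let $n_j$ be the expected number of plays of edge $j$ in $T$ slots when all $K$ edges are plain. By (6), the chain rule and Pinsker's inequality, marking edge $j$ changes the law of the history by at most $\eta\sqrt{2n_j}$ in total variation. Averaging over $j$, the expected fraction of marked plays is at most

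$$
\frac1K+\eta\sqrt{\frac{2T}{K}}\le\frac12+\frac18 .
$$

If $p>0$, then $T\le T_2$, so a burst occurs by slot $T$ with probability at most $p+T\epsilon p\le1/8$. Otherwise the edge agrees with its sequence of normal bits. Restoring the bursts thus raises the fraction to at most $3/4$.

Given the entire past, a marked edge has expected reward at least $1/2+\eta$, and a plain edge has expected reward exactly $1/2$. Also, arm $\theta$ earns $n\gamma^*$ in expectation, by stationarity. For the word supplied by Lemma 1,

$$
\mathfrak R(n)\ge\eta\sum_{t=1}^n\sum_{h=1}^H\mathbb P_\theta\big(a_h(t)\ne\theta_h\big)\ge\frac{\eta HT}{8}=\frac{H\sqrt{KT}}{96}.
$$

Substituting $T$ and using $HK\ge N/2$ proves (a).

*Part (b).* Put $\eta=\Delta/d$ and $T=\lfloor1/(256\epsilon\eta^2)\rfloor$, so that $1/\epsilon\le T\le n$. Each edge holds a bit, which is redrawn with probability $\epsilon$ in each slot. Draws have mean $1/2+\eta$ on marked edges and $1/2$ on plain edges. The eigenvalue gap is again at least $\epsilon$.

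In a single group, reveal all redrawing times and all bits up to slot $T$. An edge makes at most $1+\epsilon T\le2\epsilon T$ draws in expectation. By (6), marking it changes the law of the revealed data by at most $2\eta\sqrt{\epsilon T}\le1/8$ in total variation. The expected fraction of marked plays is therefore at most $1/K+1/8\le3/4$. Lemma 1 gives

$$
\bar{\mathfrak R}(n)\ge\frac{\eta HT}{8}\ge\frac{Hd}{4096\,\epsilon\Delta}. \qquad\blacksquare
$$

Part (a) does not depend on concealing the state spaces. When $p>0$, plain edges can also be given the state $\star$, with an arbitrarily small probability taken from state 1. The regret at a fixed horizon is continuous in this probability.

### B. Upper bound

Write $G=\ln\dfrac{2NS}{\epsilon\Delta}$.

**Theorem 2.** *For every arm set, every instance and every $n\ge1$, LOS satisfies $\mathfrak R(n)\le Z_1\ln n+Z_2$, where*

$$
Z_1=\frac{CN}{\Delta},\qquad Z_2=CG^2\,\frac{NH}{\Delta}+CG\,H\sqrt{\frac{N}{\epsilon\Delta}} .
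$$

The proof needs four lemmas. The first two provide the schedules and a concentration inequality.

**Lemma 2.** *Schedules satisfying (4) and (5) exist for every nonempty $\mathcal A\subseteq\mathcal F$.*

*Proof.* Ignore edges that belong to no arm of $\mathcal A$. Let $x$ maximize $\sum_i\ln x_i$ over the convex hull of $\mathcal A$. Optimality in the direction of $a\in\mathcal A$ gives $\sum_{i\in a}1/x_i\le N$. By Carathéodory's theorem, $x=\sum_a\beta_aa$ for a distribution $\beta$ on at most $N+1$ arms. Listing each arm $\lceil k\beta_a\rceil$ times gives $k_i\ge kx_i$, and hence (5).

For (4), draw all $BQ$ arms independently from $\beta$. A round contains edge $i$ with probability

$$
y_i=1-(1-x_i)^Q\ge\frac{Qx_i}{1+Qx_i}.
$$

Thus $\sum_{i\in a}1/y_i\le H+N/Q\le2H$.

If $By_i\ge8L$, the Chernoff bound gives $\mathbb P(k_i<By_i/2)\le e^{-L}<1/N$. So some outcome has $k_i\ge By_i/2$ for all such $i$. For that outcome, $u_i\le8L/(By_i)$ for every $i$, since the right side exceeds 1 on the remaining edges. Summing over $i\in a$ proves (4). ∎

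**Lemma 3.** *Let $W_1,\dots,W_k$ be the paths of one stationary edge chain on fixed windows of equal length, separated by at least $\tau$ slots. Suppose $\mathbb Ef(W_1)=0$, $|f|\le1$ and $\mathbb Ef(W_1)^2\le v\le1$. Then $\xi=k^{-1}\sum_jf(W_j)$ satisfies*

$$
\mathbb Ee^{\lambda\xi}\le e^{4\lambda^2v/k}\qquad(|\lambda|\le k/4), \tag{7}
$$

$$
\mathbb E\big[e^{\lambda\xi}\,\mathbf 1\{|\xi|\le v\}\big]\le e^{4\lambda^2v/k}\qquad(\lambda\in\mathbb R). \tag{8}
$$

*Proof.* The windows form a Markov chain with a common marginal law. By (2), its transition operators shrink the $L^2$ norm of mean-zero functions by a factor of at least $e$.

For (7), put $\rho=\lambda/k$, $\varphi=e^{\rho f}-1$ and $\nu=1.2|\rho|\sqrt v\le0.3$. Then

$$
|\varphi|\le0.3,\qquad \|\varphi\|\le\nu,\qquad 0\le\mathbb E\varphi\le\rho^2v .
$$

Write

$$
\mathbb E\big[e^{\rho\sum_{l>j}f(W_l)}\mid W_j\big]=\alpha_j\big(1+h_j(W_j)\big),\qquad\mathbb Eh_j=0,
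$$

and let $\alpha_0=\mathbb Ee^{\lambda\xi}$. We have $\alpha_k=1$ and $h_k=0$. If $\|h_j\|\le2\nu$, then

$$
\frac{\alpha_{j-1}}{\alpha_j}=1+\mathbb E\varphi+\mathbb E[\varphi h_j]\in[1-2\nu^2,\ 1+4\rho^2v].
$$

For $j\ge2$ it follows that

$$
\|h_{j-1}\|\le\frac{\|\varphi+(1+\varphi)h_j\|}{e(1-2\nu^2)}\le\frac{3.6\,\nu}{0.82\,e}\le2\nu .
$$

Backward induction and multiplication of the ratios prove (7).

For $|\lambda|\le k/4$, (8) follows from (7). Otherwise its left side is at most $e^{|\lambda|v}\le e^{4\lambda^2v/k}$. ∎

Call a rule *safe* if its expected regret over one window is at most zero when the chains are stationary. Call $\mathcal A$ *$\delta$-valid* if it contains $a^*$ and all its arms have gap at most $\delta$. In a type I phase, define

$$
v_i=\operatorname{Var}\Big(\frac1w\sum_{t=1}^wY_i(t)\Big).
$$

The next two lemmas are the core of the argument. Large variance on a shattered set gives a safe rule, and small variance on every shattered set makes elimination fast.

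**Lemma 4.** *If a $\delta$-valid family shatters $D$ and $v(D)\ge3\delta$, then the switching rule with $w=2H/\delta$ is safe.*

*Proof.* Let $\kappa_i$ be the average of $\operatorname{Cov}(Y_i(s),Y_i(t))$ over distinct slots $s,t$ of a window. Then

$$
v_i=\kappa_i+\frac{\operatorname{Var}Y_i(1)-\kappa_i}{w}\le\kappa_i+\frac1{2w}.
$$

Since $D\subseteq a_D$, we have $|D|\le H$. Hence $\kappa(D)\ge v(D)-\delta/4$.

Fix a matched pair $s<t$. For $i\notin D$, the arm $a_I$ is independent of $Y_i(t)$, because the edge chains are independent. For $i\in D$,

$$
\operatorname{Cov}\big(\mathbf 1\{i\in a_I\},Y_i(t)\big)=\operatorname{Cov}\big(Y_i(s),Y_i(t)\big).
$$

The expected reward of the pair is therefore

$$
\mu(a_D)+\mathbb E\mu(a_I)+\sum_{i\in D}\operatorname{Cov}\big(Y_i(s),Y_i(t)\big).
$$

Averaging over the matching gives at least $2\gamma^*-2\delta+\kappa(D)\ge2\gamma^*+3\delta/4$. ∎

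A phase that starts with a $\delta$-valid family *errs* if it produces an unsafe rule, or if its elimination step leaves a family that is not $\delta/2$-valid.

**Lemma 5.** *A phase that starts with a fixed $\delta$-valid family and independent stationary chains errs with probability at most $10Ne^{-L}$.*

*Proof.* Put $\xi_i=\hat\mu_i-\mu_i$. These errors are independent, since the schedule is fixed. Elimination retains $a^*$ and removes all arms with gap above $\delta/2$ whenever

$$
|\xi(a)-\xi(b)|\le\delta/4\qquad(a,b\in\mathcal A). \tag{9}
$$

If a single arm then remains, it is $a^*$, and playing it is safe.

*Type II.* Apply (8) with $v=1$, so that the indicator equals one. By (5), $\mathbb Ee^{\lambda\xi(a)}\le e^{4\lambda^2N/k}$ for all $\lambda$. With $x=L+\ln|\mathcal F|$, the Chernoff bound gives

$$
|\xi(a)|\le4\sqrt{xN/k}\le\delta/8
$$

except with probability $2e^{-x}$. A union bound shows that (9) fails with probability at most $2e^{-L}$.

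*Type I, estimates.* Let $\bar Y_i$ denote a window average. For $k_i\ge L$, apply (7) with $\lambda=\pm k_i/256$ to the functions $\bar Y_i-\mu_i$ and $(\bar Y_i-\mu_i)^2-v_i$. Both have second moment at most $v_i$. The sample mean of the second function is $\hat v_i-v_i+\xi_i^2$, and $\xi_i^2\le|\xi_i|$.

Thus, on an event $\mathcal E$ of probability at least $1-4Ne^{-L}$, every edge satisfies

$$
|\xi_i|\le\frac{v_i}{64}+256u_i,\qquad|\hat v_i-v_i|\le\frac{v_i}{32}+512u_i. \tag{10}
$$

For $k_i<L$ these inequalities are trivial, since $u_i=1$.

*Type I, test.* A shattered set lies inside an arm, so (4) bounds $u(D)$. On $\mathcal E$, the condition $\hat v(D)\ge4\delta$ therefore implies $v(D)\ge3\delta$. Any switching rule produced is then safe by Lemma 4.

Conversely, on $\mathcal E$, a shattered set with $v(D)>5\delta$ triggers the test. It remains to prove (9) under the deterministic assumption

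$$
v(D)\le5\delta\quad\text{for every set $D$ shattered by $\mathcal A$}. \tag{11}
$$

*Type I, elimination.* Edges that lie in all active arms, or in none, cancel in (9), so we disregard them. Every remaining edge is a shattered singleton and has $v_i\le5\delta$. Call it *light* if $v_i\le\max\{512u_i,\delta/H\}$, and *heavy* otherwise.

By (10) and (4), the light edges of an arm $a$ contribute total error at most

$$
\delta/64+264\,u(a)\le\delta/16\qquad\text{on }\mathcal E.
$$

A heavy edge has $u_i=L/k_i$, and it satisfies $|\xi_i|\le v_i$ on $\mathcal E$. For a fixed set $I$ of heavy edges, (8) and independence give

$$
\mathbb P\Big(\mathcal E\cap\Big\{|\xi(I)|>4\sqrt{x\textstyle\sum_{i\in I}v_i/k_i}\Big\}\Big)\le2e^{-x}\qquad(x>0). \tag{12}
$$

Partition the heavy edges into the classes

$$
I_j=\{i\text{ heavy}:5\delta2^{-j}<v_i\le5\delta2^{1-j}\},\qquad1\le j\le J.
$$

By (11), every shattered subset of $I_j$ has fewer than $2^j$ elements. The Sauer–Shelah lemma [23] states that a set family on $N$ points which shatters no set of size $s+1$ has at most $\sum_{l\le s}\binom Nl$ members. Hence the number of distinct sets $a\cap I_j$, for $a\in\mathcal A$, is at most

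$$
(N+1)^{2^j-1}\le e^{(2^j-1)L}.
$$

Apply (12) to each of these sets with $x=2^jL$. On $\mathcal E$, except for an event of probability at most $2Je^{-L}$, all $a\in\mathcal A$ and all $j$ satisfy

$$
|\xi(a\cap I_j)|\le4\sqrt{10\,\delta\,u(a\cap I_j)}.
$$

By Cauchy–Schwarz and (4), the heavy edges of $a$ then contribute at most

$$
4\sqrt{10\,\delta J\,u(a)}\le\delta/16 .
$$

Together with the bound for light edges, this proves (9). Since $J\le3N$, the total failure probability is at most $10Ne^{-L}$. ∎

*Proof of Theorem 2.* Call each phase, and each execution of step 3, a *segment*. The occurrence, starting slot, length, active family and rule of a segment are determined by earlier probing observations. Within a segment, play uses only these data, fresh randomness and the segment's own observations.

*Epoch lengths.* Table I gives $2\tau L\le m$ and $e^{-L}\le m^{-23}$. Using $2^\ell\le m/2$, $J\le3N$ and $\ln|\mathcal F|\le N$, a phase of either type lasts at most

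$$
2^{22}N^2Lm^3\le4Lm^4
$$

slots. So an epoch lasts at most $4qLm^4+m\le m^5$ slots, and it ends by slot $2m^5$. It also lasts at least $m$ slots, because it either follows a rule for $m$ slots or reaches a type I phase with $w=m$.

*Reduction to stationary segments.* The first segment starts in stationarity. Consider a later segment of an epoch of size $m$. On the event that it occurs, let $\sigma$ be the last probing slot before it. This is a stopping time for the chains, and we condition on their paths up to $\sigma$.

The segment starts at least $\tau L$ slots after $\sigma$. This also holds across an epoch boundary, since $L$ doubles from one epoch to the next. Applying (2) to centered indicators shows that the conditional law of the starting state is within total variation distance

$$
e^{-L}\sum_i\pi^i\big(X^i(\sigma)\big)^{-1/2}
$$

of the product stationary law. For each fixed $t$, stationarity gives $\mathbb E\,\pi^i(X^i(t))^{-1/2}\le S$. Summing over the at most $2m^5$ possible values of $\sigma$ bounds the expected distance by

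$$
2NSm^5e^{-L}\le m^{-17}.
$$

By Lemma 5, an epoch of size $m$ contains an error with probability at most

$$
q\,(10Ne^{-L}+m^{-17})\le m^{-16}.
$$

Call a segment *clean* if no earlier phase of its own epoch or of the preceding epoch has erred. The segments of an epoch that are not clean contribute at most $Hm^5(m^{-16}+m^{-8})\le m^{-2}$ to the expected regret. Treating its clean segments as exactly stationary changes the expected regret by at most $(q+1)\,2Hm^5m^{-17}\le m^{-2}$. These corrections sum to less than 1 over all epochs.

It remains to bound the regret of clean segments under stationarity.

*Cost of rules.* A clean phase has a $\delta$-valid family with at least two arms, so $\delta\ge\Delta$. For the same reason, every rule followed in a clean segment has window length at most $2H/\Delta$. Such a rule is safe, and its window length divides $m$.

Complete windows therefore have nonpositive expected regret. The horizon cuts at most one window, which costs at most $2H^2/\Delta\le2NH/\Delta$.

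*Cost of type I epochs.* The probes of a clean phase cost at most

$$
BQw\delta\le4NB=O(NHJL/\delta).
$$

The rewards are independent of the randomness of ADV, so (3) applies with $a=a^*$. The ADV slots cost at most

$$
C\sqrt{NH\tau(B+2L)}=O\big(H\sqrt{NJL/(\epsilon\delta)}\big).
$$

Both bounds also hold for an initial part of the phase.

An epoch $r\ge2$ can contain a clean type I phase only if its predecessor ended with at least two arms in an $(H/m_{r-1})$-valid family. This forces $m_{r-1}\le H/\Delta$. Thus every clean type I phase has $L=O(G)$.

The sums over $\delta\ge\Delta$ and over epochs are geometric, and $J=O(G)$. The total cost is

$$
O\Big(G^2\frac{NH}{\Delta}+G\,H\sqrt{\frac{N}{\epsilon\Delta}}\Big).
$$

*Cost of type II epochs.* The probes of a clean phase cost at most $(k+N+1)\delta$. Put $A=H\ln(2N)$, so that $\ln|\mathcal F|\le A$. Summing over phases, epoch $r$ costs $O(N(L_r+A)/\Delta)$.

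A type II epoch that begins by slot $n$ has $r\ge2$ and $m_{r-1}\le n$. The values $L_r$ of these epochs therefore sum to $O(\ln n)$. Only $O(\ln(2A))$ epochs have $L_r<A$. The total cost is

$$
O\Big(\frac N\Delta\big(\ln n+A\ln(2A)\big)\Big)=O\Big(\frac N\Delta\ln n+G^2\frac{NH}{\Delta}\Big).
$$

Adding the three costs proves the theorem. ∎

Stationary initialization can be dropped if a lower bound $\pi_{\min}$ on the stationary probabilities is known. Replace $S$ by $1/\pi_{\min}$ and begin with $\tau L_1$ slots of ADV. The same proof then bounds the regret against the expected reward that $a^*$ collects from the given initial states.

### C. The optimal regret

Theorem 3 combines the two bounds.

**Theorem 3.** *Let $N\ge2H$, $S\ge3$ and $\Delta\le1/32$. Put*

$$
Z_3=\frac{NH}{\Delta}+H\sqrt{\frac{N}{\epsilon\Delta}},\qquad n_0=\frac{N^2}{\epsilon\Delta^4}.
$$

*For $n\ge n_0$,*

$$
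c\Big(\frac N\Delta\ln n+\frac{Z_3}{\ln N}\Big)\le\mathfrak R^*(n)\le C\Big(\frac N\Delta\ln n+G^2Z_3\Big).
$$

*For $N\le n\le n_0$,*

$$
\frac{c}{\ln N}\min\{\sqrt{NHn},Z_3\}\le\mathfrak R^*(n)\le CG^2\min\{\sqrt{NHn},Z_3\}.
$$

*Proof.* The upper bounds follow from Theorem 2 and (3), since $\ln n_0=O(G)$. The lower bounds involving $Z_3$ follow from Theorem 1(a), since $d\ge cH/\ln N$ and $\sqrt{NHn_0}\ge Z_3/2$.

It remains to show that $\mathfrak R^*(n)\ge c(N/\Delta)\ln n$ for $n\ge n_0$. This is the usual i.i.d. argument. Take the $N$ singleton arms with Bernoulli rewards. In instance 1, edge 1 has mean $1/2+\Delta$ and all others have mean $1/2$. Instance $j\ge2$ also raises the mean of edge $j$ to $1/2+2\Delta$.

Suppose a policy has regret at most $R$ on all these instances. In instance 1, some $j\ge2$ is played at most $R/((N-1)\Delta)$ times in expectation. By (6), the divergence between the laws of the history in instances 1 and $j$ is at most $y=16\Delta R/(N-1)$.

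The Bretagnolle–Huber inequality [24, Theorem 14.2] gives $\mathbb P_1(E)+\mathbb P_j(E^c)\ge e^{-y}/2$ for every event $E$. Let $E$ be the event that edge 1 is played at most $n/2$ times. Then $2R\ge n\Delta e^{-y}/4$, so

$$
e^{2y}\ge ye^y\ge n\Delta^2/N\ge\sqrt n .
$$

Hence $R\ge(N-1)\ln n/(64\Delta)$. ∎

## VI. Applications

The arm set of Theorem 1 is a code. We now give the corresponding rates for two simpler networks.

### A. Stochastic shortest path

Consider $H$ consecutive hops, each offering $K\ge2$ parallel links, so that $N=HK$. Let the reward of a link be one minus its delay. The paths are all words of $[K]^H$. For $\Delta\le1/32$, the proof of Theorem 1(a) applies with $\mathcal C=[K]^H$ and $d=1$. For $n\ge n_0$, it gives worst-case regret at least

$$
c\Big(\frac N\Delta+\sqrt{\frac{NH}{\epsilon\Delta}}\Big).
$$

Running a separate copy of LOS on each hop gives regret

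$$
O\Big(\frac N\Delta(\ln n+G^2)+G\sqrt{\frac{NH}{\epsilon\Delta}}\Big).
$$

The two mixing terms agree up to the factor $G$. This policy is also efficient: the nonempty shattered sets are single links, and round-robin schedules satisfy (4) and (5).

Comparison with Theorem 1 shows that restricting the feasible paths to a code increases the worst-case cost of mixing by nearly $\sqrt H$ at the same gap. The gap can then be spread over many edges, which makes the bursts on each edge rarer.

### B. Channel allocation

For one user choosing among $N$ Markov channels, the cost of mixing is $\sqrt{N/(\epsilon\Delta)}$ up to logarithmic factors.

Fix $N$, $S$ and $\Delta\le1/32$, let $\epsilon\to0$, and take $n=\lceil\epsilon^{-2}\rceil$. By Theorem 1(b), every policy spends $\Omega(1/\epsilon)$ slots on suboptimal channels in some instance, in expectation. Yet on every instance, LOS loses only $O(\epsilon^{-1/2}\ln(1/\epsilon))$ in expected throughput against the best channel. Counting suboptimal assignments can therefore overstate the lost throughput by a factor of nearly $\epsilon^{-1/2}$.

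## VII. Conclusion

We have determined the best possible worst-case form of the regret bound of [1] for stationary chains and $0$–$1$ arms, up to logarithmic factors independent of the horizon. Slow mixing costs an additive $H\sqrt{N/(\epsilon\Delta)}$, and no policy can avoid this cost. Any analysis that passes through the pseudo-regret must instead pay a term linear in $1/\epsilon$.

The matching policy needs a lower bound on the eigenvalue gap, and it searches over shattered sets. We do not know whether the same rate is attainable without knowing $\epsilon$, or with only a linear optimization oracle. It is also open whether paths or matchings in general graphs can be as hard as codes.
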